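\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\dbf}{\mathrm{dbf}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{A Counting Proof of the Flat Schedulability Test for Component-Based Mixed-Criticality Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Easwaran, Phan and Shin gave a demand-based EDF test for constrained-deadline, dual-criticality sporadic tasks on one processor, where the tasks are grouped into components that each tolerate a bounded number of overrunning tasks. Their proof finds a worst-case release pattern for each task and then maximizes the resulting demand over the instant at which the task changes mode. We give a simpler proof that needs neither step. A task that has no demand after its mode switch obeys the demand bound of every later switch instant, and any other task obeys the bound of every earlier one. Both facts follow from counting releases in an interval. The test and its formulas are unchanged. We make explicit two conventions that it needs: each low-criticality budget fits within its tightened deadline, and the testing horizon is finite only when the relevant utilization is below one. We also show that an optional optimization in the appendix of their paper is unsafe.
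\end{abstract}

\section{Introduction}

Safety-critical platforms often host applications of unequal importance. In the model of Vestal~\cite{Ves07}, a critical task has an optimistic and a pessimistic execution budget, and less critical work may be abandoned when the optimistic budget is overrun. In the classical schemes, a single overrun is enough to abandon all such work.

Gu, Easwaran, Phan and Shin~\cite{GEPS15} confine the damage by dividing the tasks into components. Overruns cause work to be dropped only in their own component, until the number of overrunning tasks there exceeds a tolerance limit. The main result of~\cite{GEPS15}, its Theorem~1, is a schedulability test for this mechanism under a single (flat) Earliest Deadline First (EDF) scheduler.

The difficulty is that every critical task has its own mode-switch instant, whereas the test mentions only two instants per component. The proof in~\cite{GEPS15} bounds two special jobs (Lemma~1), finds worst-case release patterns in three parameter ranges (Lemmas~2--4), and follows the resulting formula through these ranges to show that it peaks at an endpoint (Lemma~5). A further case analysis limits the interval lengths to be tested.

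\textbf{Contributions.} We prove the same theorem from first principles, for any number of components and any tolerance limits. We assume only the model of~\cite{GEPS15}, including its implicit requirement that optimistic budgets fit within tightened deadlines.
\begin{enumerate}
\item We classify a task by whether it has demand after its switch in the failing run. In either case, a direct count bounds its demand for a whole range of switch instants, and this range contains one of the two instants in the test. This single observation (Lemma~\ref{lem:task}) replaces Lemmas~2--5 of~\cite{GEPS15}. We never compare two release patterns or study how the demand formula varies with the switch instant.
\item When the utilization $U$ in~\eqref{eq:U} is below one, as the horizon formula of~\cite{GEPS15} presupposes, the same count gives a testing horizon that is simpler and no larger.
\end{enumerate}
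We also prove the passage from a deadline miss to an overloaded interval, which is only asserted in~\cite{GEPS15}. Appendix~A, which is not part of the proof, shows that the theorem becomes false if the optional optimization of~\cite{GEPS15} is applied. We do not consider the hierarchical tests of that paper.

\textbf{Related Work.} Demand bounds, and horizons obtained from linear estimates of them, go back to Baruah, Mok and Rosier~\cite{BMR90}. Our Lemma~\ref{lem:window} adapts the standard EDF busy-interval argument. Tightened deadlines are used in EDF-VD~\cite{BBA12} and by Ekberg and Yi~\cite{EkYi12}, who observed that a job whose tightened deadline precedes the switch has already finished. Counting all jobs and overrunning jobs separately is familiar from fixed-priority analysis~\cite{BBD11}.

The closest work other than~\cite{GEPS15} is that of Easwaran~\cite{Eas13}, for a single system-wide switch. It treats a critical task as a low-criticality one when its parameters prevent it from running after the switch, and otherwise shifts releases to align a deadline with the end of the interval. Our two counts correspond to these two patterns. The demand formulas below, including the selection of the largest increments, are due to~\cite{Eas13,GEPS15}. Later studies give different tests, for independent task switches~\cite{Chen18} or for more criticality levels~\cite{GuEa}. We know of no other proof of the theorem of~\cite{GEPS15}.

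\section{System Model}

\subsection{Tasks and Components}

There are $n$ sporadic tasks on one preemptive processor, each of low ($LC$) or high ($HC$) criticality. Task $\tau_i$ releases jobs at least $T_i$ apart. It has a relative deadline $D_i$, a tightened deadline $D_i^L$ and budgets $C_i^L\le C_i^H$, where
\[
0<C_i^L\le D_i^L\le D_i\le T_i .
\]
Each job needs at most $C_i^H$ units of execution. An $LC$ task has $C_i^H=C_i^L$ and $D_i^L=D_i$.

The inequality $C_i^L\le D_i^L$ is implicit in~\cite{GEPS15}, where $C_i^L$ units must be delivered by the tightened deadline. The theorem is false without it: a lone $LC$ task with $C_i^L=2$, $D_i=1$ and $T_i=10$ passes the test.

The tasks are partitioned into components $\CC_j$. Each has an integer tolerance limit $TL_j\ge0$, which is $0$ if $\CC_j$ contains no $HC$ task.

\subsection{Execution Model}

\textbf{Mode Switches.} We say that an $HC$ task \emph{switches} when it enters $HC$ mode, and that an $LC$ task switches when it is dropped, so that its pending and subsequent jobs are discarded. Initially no task is switched. The rules of~\cite{GEPS15} are as follows.
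\begin{itemize}
\item An $HC$ task switches when one of its jobs has received $C_i^L$ units without finishing.
\item When the first $HC$ task of $\CC_j$ switches, so do all $LC$ tasks of $\CC_j$. This is its \emph{internal mode switch} (IMS).
\item When $TL_j+1$ of the $HC$ tasks of some $\CC_j$ have switched, all tasks in the system switch. This is the \emph{external mode switch} (EMS).
\item Modes may be reset, and the rules then apply afresh, but only at an instant when no previously released job is pending.
\end{itemize}

\textbf{Scheduling Strategy.} The \emph{current deadline} of a job of $\tau_i$ released at $r$ is $r+D_i^L$ while $\tau_i$ is unswitched, and $r+D_i$ otherwise. The processor always runs a pending job with the earliest current deadline, breaking ties arbitrarily. As usual, events take effect at the instant they occur, and a bounded interval contains finitely many preemptions.

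\begin{definition}
Consider a job of $\tau_i$ released at $r$. It has an \emph{L-miss} at $r+D_i^L$ if $\tau_i$ is unswitched throughout $[r,r+D_i^L)$ and the job has by then neither finished nor received $C_i^L$ units. It has an \emph{H-miss} at $r+D_i$ if $\tau_i$ is an $HC$ task and the job is then unfinished. The system is \emph{schedulable} if no run has a miss of either kind.
\end{definition}

\section{Schedulability Test for Flat Scheduling}

Section~\ref{sec:jobs} turns a miss into a set of jobs whose demand exceeds the time available. The scheduler plays no further role. Sections~\ref{sec:task} and~\ref{sec:comp} bound this demand for a task and for a component, and Section~\ref{sec:test} deduces the test.

\subsection{Demand of Low and High Jobs}
\label{sec:jobs}

\begin{definition}
A \emph{scenario} of length $t>0$ has instants
\[
0\le t_{Ij}\le t_i\le t_E\le t\qquad(\tau_i\in\CC_j).
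\]
Here $t_i=t_{Ij}$ for $LC$ tasks, at most $TL_j$ of the $HC$ tasks of $\CC_j$ have $t_i<t_E$, and $t_{Ij}=t_E$ if $TL_j=0$. For each $\tau_i$ the scenario also has finitely many jobs, released at least $T_i$ apart. Each job has a release $r\ge0$ and a \emph{demand} $c>0$, and is labelled low or high. A \emph{low} job satisfies
\begin{equation}\label{eq:low}
c\le\min\{C_i^L,\,t_i-r\},\qquad r+D_i^L\le t .
\end{equation}
A \emph{high} job belongs to an $HC$ task and satisfies
\begin{equation}\label{eq:high}
c\le C_i^H,\qquad t_i\le r+D_i^L,\qquad t_i<r+D_i\le t .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:window}
If the system is not schedulable, then some scenario has total demand greater than its length.
\end{lemma}

\begin{IEEEproof}
Let job $J$ have the earliest miss of some run, at time $t$. Call a job \emph{urgent} while it is pending with current deadline at most $t$. The current deadline of a pending job never decreases, so an urgent job has been urgent since its release. Place the origin at the last instant before $t$ at which no previously released job is urgent. This is at or before the release of $J$. In $(0,t)$ there is then no reset and no idling, and every job that runs is urgent and was released at or after $0$.

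Put $\theta=t$, with one exception. If $J$ has no L-miss and its task is unswitched throughout $[0,t)$, then $J$ exhausts its $LC$ budget exactly at $t$. In that case choose $\theta\in[0,t)$ so that $J$ runs throughout $[\theta,t)$.

Let $t_i$ be the first instant of $[0,\theta)$ at which $\tau_i$ is switched, $t_E$ the first at which an EMS is in force, and $t_{Ij}$ the first at which an EMS or the IMS of $\CC_j$ is in force. Use $\theta$ when there is no such instant. The mode-switch rules give the required relations among these instants.

The scenario consists of $J$ and the jobs that run in $[0,t)$.
\begin{itemize}
\item A job other than $J$ has as its demand the time it runs in $[0,t)$. It is high if it runs in $[t_i,t)$, where $\tau_i$ is its task, and low otherwise.
\item Job $J$ is low with demand $C_i^L$ if it has an L-miss, and high with demand $C_i^H$ otherwise.
\end{itemize}
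The processor never idles and $J$ received less than its demand, so the total demand exceeds $t$.

A low job other than $J$ runs only in $[r,t_i)$, while it is urgent and its task is unswitched. This gives~\eqref{eq:low}. If $J$ is low, then $t_i=t=r+D_i^L$, and~\eqref{eq:low} follows from $C_i^L\le D_i^L$.

A high job other than $J$ runs in $[t_i,\theta)$, while it is urgent and its task is switched. So it is an $HC$ job with $r+D_i\le t$, as is $J$ if high. Every high job is unfinished at $t_i$, and $t_i<t$. Hence $r+D_i>t_i$, since otherwise it would have an H-miss before $t$. Finally, suppose that $r+D_i^L<t_i$. At $r+D_i^L$ the job is unfinished and its task is unswitched, so it has received less than $C_i^L$. This is an L-miss before $t$, a contradiction. Thus~\eqref{eq:high} holds.
\end{IEEEproof}

\subsection{Dbf of a Task}
\label{sec:task}

We first recall the demand bound function $\dbf(\tau_i,t,s)$ of~\cite[Eqs.~(1)--(6)]{GEPS15}, for a switch instant $s\in[0,t]$. We omit the index $i$ from task parameters. For $r\le s$ let
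\[
A(r)=\begin{cases}
C^L,& r+D^L<s,\\
C^H,& s\le r+D^L,\ r+D\le t,\\
\min\{s-r,C^L\},& s\le r+D^L\le t<r+D,\\
0,& t<r+D^L.
\end{cases}
\]
Let $B(r)=\min\{s-r,C^L\}$ if $r+D^L\le t$, and $B(r)=0$ otherwise. Note that $B\le A$. Put
\begin{gather*}
k=\lfloor s/T\rfloor,\qquad m=\lfloor (t-D)/T\rfloor,\\
b=\lfloor (s-(t-D-mT))/T\rfloor,\\
a=m-b,\qquad \rho=t-D-aT .
\end{gather*}
Thus $\rho$ is the unique point of the grid $t-D+T\mathbb{Z}$ in $(s-T,s]$. With
\[
F=kC^L+A(kT),\qquad G=bC^L+A(\rho)+aC^H,
\]
the value of $\dbf(\tau_i,t,s)$ is given by the following table.
\begin{center}
\begin{tabular}{cll}
 & Condition & Value\\ \hline
\textbf{a} & $LC$ task & $kC^L+B(kT)$\\
\textbf{b} & $HC$, $t-s<D-D^L$ & $F$\\
\textbf{c} & $HC$, $t-s\ge D$ & $G$\\
\textbf{d} & $HC$, $D-D^L\le t-s<D$ & $\max\{F,G\}$
\end{tabular}
\end{center}

Fix a scenario, and let $w_i$ be the total demand of the jobs of $\tau_i$. The point of the next lemma is that $s$ need not equal $t_i$.

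\begin{lemma}\label{lem:task}
We have $w_i\le\dbf(\tau_i,t,s)$
\begin{itemize}
\item[(i)] for every $s\in[t_i,t]$, if $\tau_i$ has no high job;
\item[(ii)] for every $s\in[0,t_i]$, if $\tau_i$ has a high job.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
\emph{Counting forward from $0$.} In case~(i), all releases lie in $[0,s)$ by~\eqref{eq:low}. So there are at most $k+1$ jobs, each of demand at most $C^L$. A $(k+1)$st job is released at or after $kT$, so by~\eqref{eq:low} its demand is at most $B(kT)$. Hence $w_i\le kC^L+B(kT)\le F$. This proves~(i) except under condition~\textbf{c}.

\emph{Counting backward from $t-D$.} In the remaining cases we claim that $s<t$, that $D\le t$, that all releases lie in $[0,t-D]$, and that condition \textbf{c} or \textbf{d} holds. In case~(i) under condition~\textbf{c}, this follows from $r<s\le t-D$. In case~(ii), a high job released at $r'$ gives
\[
s\le r'+D^L,\qquad s<r'+D\le t,
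\]
so $t-s\ge D-D^L$. Every high job has $r\le t-D$. Every low job has $r<t_i<r'+T$, and so precedes the job released at $r'$. This proves the claim, and it suffices to show that $w_i\le G$.

There are at most $m+1=a+b+1$ jobs. By~\eqref{eq:high}, the high ones, if any, are released in the interval
\[
I=\{x:\ x>s-T,\ \ x\ge s-D^L,\ \ x\le t-D\}.
\]
Releases are at least $T$ apart and $I$ ends at a grid point, so the number of high jobs is at most the number $h$ of grid points in $I$. Since $\rho\le s<t\le t-D+T$, we have $\rho\le t-D$. If $\rho\ge s-D^L$, then $h=a+1$ and $A(\rho)=C^H$. Otherwise $h=a$ and $A(\rho)=C^L$. Either way,
\[
w_i\le(a+b+1)C^L+h\,(C^H-C^L)=G .
\]
\end{IEEEproof}

When $b=-1$, the point $\rho$ is negative, and one might read~\cite{GEPS15} as omitting the terms $bC^L+A(\rho)$ from $G$. The lemma also holds under that reading, because then $w_i\le(m+1)C^H=aC^H$.

\subsection{Dbf of a Component}
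\label{sec:comp}

For an $HC$ task $\tau_i$ of $\CC_j$, let
\[
\Delta_i=\max\{0,\ \dbf(\tau_i,t,t_{Ij})-\dbf(\tau_i,t,t_E)\}.
\]
Let $\mathcal G_j$ consist of the $TL_j$ such tasks with the largest $\Delta_i$, or of all of them if there are fewer. With sums taken over the tasks of $\CC_j$, the component bound of~\cite[Eqs.~(7), (8)]{GEPS15} is
\begin{equation}\label{eq:comp}
\begin{split}
\dbf(\CC_j,t,t_E,t_{Ij})={}&\sum_{HC}\dbf(\tau_i,t,t_E)+\sum_{\mathcal G_j}\Delta_i\\
&+\sum_{LC}\dbf(\tau_i,t,t_{Ij}).
\end{split}
\end{equation}

Apply Lemma~\ref{lem:task} with $s=t_i$ to the $LC$ tasks and to the $HC$ tasks with $t_i=t_E$. At most $TL_j$ tasks remain. For each of these, take $s=t_E$ in case~(i) and $s=t_{Ij}$ in case~(ii). Both choices give $w_i\le\dbf(\tau_i,t,t_E)+\Delta_i$. The $\Delta_i$ are nonnegative, so by the choice of $\mathcal G_j$ every scenario satisfies
\begin{equation}\label{eq:sum}
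\sum_{\tau_i\in\CC_j}w_i\le\dbf(\CC_j,t,t_E,t_{Ij}).
\end{equation}

\subsection{Schedulability Test}
\label{sec:test}

Let $U_j^L$ be the sum of $C_i^L/T_i$ over all tasks of $\CC_j$, and let $U_j^H$ be the sum of $C_i^H/T_i$ over its $HC$ tasks. Put
\begin{equation}\label{eq:U}
U=\sum_j\max\{U_j^L,U_j^H\}.
\end{equation}
In this notation, the horizon of~\cite[Appendix~B]{GEPS15} is
\[
t_{MAX}=\frac{\sum_j U_j^H\max_{\tau_i\in\CC_j}(2T_i-D_i)+\sum_{LC}C_i^L}{1-U},
\]
where the last sum covers all $LC$ tasks. This formula presupposes $U<1$. For $U\ge1$ we set $t_{MAX}=\infty$.

\begin{theorem}[Theorem~1 of~\cite{GEPS15}]\label{thm:main}
Consider a system as in Section~II, so that $C_i^L\le D_i^L\le D_i\le T_i$ for all tasks. Suppose that
\begin{equation}\label{eq:test}
\sum_j\dbf(\CC_j,t,t_E,t_{Ij})\le t
\end{equation}
whenever $0\le t_{Ij}\le t_E\le t\le t_{MAX}$ for all $j$, with $t_{Ij}=t_E$ if $TL_j=0$. Then the system is schedulable under flat EDF scheduling. If $U<1$, it suffices to check the lengths $t<t_*$, where
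\[
t_*=\frac{\sum_i C_i^H}{1-U}\le t_{MAX}.
\]
\end{theorem}

\begin{IEEEproof}
If the system is not schedulable, Lemma~\ref{lem:window} gives a scenario with $\sum_i w_i>t$. By~\eqref{eq:sum}, its instants violate~\eqref{eq:test}. If $U<1$, the count in Appendix~B shows that $t<t_*\le t_{MAX}$.
\end{IEEEproof}

The proof also covers discrete time. If all parameters and event times are integers, take $\theta=t-1$ in the exceptional case of Lemma~\ref{lem:window}. Then only integer instants need to be checked. Moreover, $t_{Ij}$ occurs only in the $j$th term of~\eqref{eq:test}, so each term can be maximized separately. In discrete time with $U<1$, the test therefore takes $O(t_*^3\,n\log(n+1))$ arithmetic operations. The exponential dependence on the number of components reported in~\cite{GEPS15} can thus be avoided.

\section{Conclusions}

The conditions on a low job survive when its task's switch instant is moved later, and those on a high job survive when it is moved earlier. Together with two counts of releases, this explains why the flat test of~\cite{GEPS15} needs only two switch instants per component. The argument is for the component bound~\eqref{eq:comp}. As Appendix~A shows, the theorem does not extend to the optimized bound.

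\begin{thebibliography}{9}
\bibitem{Ves07} S.~Vestal, ``Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance,'' in \emph{Proc. RTSS}, 2007.
\bibitem{GEPS15} X.~Gu, A.~Easwaran, K.-M.~Phan, and I.~Shin, ``Resource efficient isolation mechanisms in mixed-criticality scheduling,'' in \emph{Proc. ECRTS}, 2015. Numbering follows arXiv:2004.02400.
\bibitem{BMR90} S.~Baruah, A.~Mok, and L.~Rosier, ``Preemptively scheduling hard-real-time sporadic tasks on one processor,'' in \emph{Proc. RTSS}, 1990.
\bibitem{BBA12} S.~Baruah, V.~Bonifaci, G.~D'Angelo, H.~Li, A.~Marchetti-Spaccamela, S.~van der Ster, and L.~Stougie, ``The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems,'' in \emph{Proc. ECRTS}, 2012.
\bibitem{EkYi12} P.~Ekberg and W.~Yi, ``Bounding and shaping the demand of mixed-criticality sporadic tasks,'' in \emph{Proc. ECRTS}, 2012.
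\bibitem{BBD11} S.~Baruah, A.~Burns, and R.~Davis, ``Response-time analysis for mixed criticality systems,'' in \emph{Proc. RTSS}, 2011.
\bibitem{Eas13} A.~Easwaran, ``Demand-based scheduling of mixed-criticality sporadic tasks on one processor,'' in \emph{Proc. RTSS}, 2013. arXiv:2003.05444.
\bibitem{Chen18} G.~Chen, N.~Guan, D.~Liu, Q.~He, K.~Huang, T.~Stefanov, and W.~Yi, ``Utilization-based scheduling of flexible mixed-criticality real-time tasks,'' \emph{IEEE Trans. Computers}, vol.~67, no.~4, pp.~543--558, 2018.
\bibitem{GuEa} X.~Gu and A.~Easwaran, ``Efficient schedulability test for dynamic-priority scheduling of mixed-criticality real-time systems,'' arXiv:2003.05160.
\end{thebibliography}

\appendix

\subsection{The Dbf Optimization Is Unsafe}

For $t_E<t$, Appendix~A of~\cite{GEPS15} proposes to cap at $t_E$ the part of a component's demand that it attributes to $[0,t_E)$. This amounts to replacing~\eqref{eq:comp} by
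\begin{equation}\label{eq:opt}
\min\Big\{\dbf(\CC_j,t,t_E,t_{Ij}),\ t_E+\sum_{\CC_j}\mathrm{DH}_i+\sum_{\mathcal G_j}\Delta_i\Big\}.
\end{equation}
Here $\mathrm{DH}_i$ is computed with $s=t_E$. It is $0$ under conditions \textbf{a} and \textbf{b}, and otherwise equals
\[
A(\rho)+aC^H-\min\{C^L,\max\{0,\,t_E-\rho-D^L+C^L\}\}.
\]
The subtracted term assumes progress towards a tightened deadline. A task that switched before $t_E$ need not have made this progress.

\begin{proposition}
There is an unschedulable system, with $U<1$, that passes the test of Theorem~\ref{thm:main} when~\eqref{eq:opt} is used for $t_E<t$.
\end{proposition}

\begin{IEEEproof}
Let $\CC_1=\{\tau_1,\tau_2,\tau_3\}$ with $TL_1=1$, and let $\CC_2=\{\tau_4\}$, with the following parameters.
\begin{center}
\begin{tabular}{ccccccc}
 & & $C^L$ & $C^H$ & $D^L$ & $D$ & $T$\\ \hline
$\tau_1$ & $HC$ & 1 & 2 & 2 & 5 & 20\\
$\tau_2$ & $HC$ & 1 & 2 & 1 & 3 & 20\\
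$\tau_3$ & $HC$ & 2 & 3 & 5 & 20 & 20\\
$\tau_4$ & $LC$ & 20 & 20 & 100 & 100 & 100
\end{tabular}
\end{center}

\emph{A miss.} Let every $HC$ job need $2$ units, and let the job of $\tau_4$ need $20$. Release $\tau_1$ and $\tau_4$ at time $0$. Task $\tau_1$ switches at time $1$, and the pending job of $\tau_4$ prevents a reset. Release $\tau_3$ at $19.5$, $\tau_1$ at $20$ and $\tau_2$ at $21.5$. EDF runs $\tau_3$ in $[19.5,21.5)$ and $\tau_2$ in $[21.5,23.5)$. The second job of $\tau_1$ thus receives only $1.5$ units by its deadline $25$.

\emph{The test passes.} We have $U=0.55$ and $t_{MAX}<74$, so $\CC_2$ contributes nothing. Write $f_i(s)=\dbf(\tau_i,t,s)$. For $\CC_1$, the value of~\eqref{eq:comp} is at most $\sum_{i=1}^3\max_s f_i(s)$. For $t\ge20$, this sum is at most $7(t/20+1)+3\le t$. For $t<20$, the definitions give
\begin{gather*}
f_1\le[t\ge2]+[t\ge5],\qquad f_2\le[t\ge1]+[t\ge3],\\
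f_3\le2\,[t\ge5],
\end{gather*}
where $[P]$ is $1$ if $P$ holds and $0$ otherwise. These bounds add up to at most $t$ unless $5\le t<6$.

For $5\le t<6$, put $x=t-t_E$. We have $f_3(s)=\min\{s,2\}$, so $\Delta_3=0$, and also $\mathrm{DH}_3=0$. For the other two tasks,
\begin{align*}
f_1(t_E)&=1+[x\ge3],& \mathrm{DH}_1&=[x\ge3]\min\{2,x-2\},\\
f_2(t_E)&=1+[x\ge2],& \mathrm{DH}_2&=[x\ge2]\min\{2,x-1\}.
\end{align*}
Since $TL_1=1$, it follows that $\sum_{\mathcal G_1}\Delta_i\le[x<3]$. If $x<2$, then~\eqref{eq:comp} is at most $1+1+2+1\le t$. If $x\ge2$, then $\sum\mathrm{DH}_i+\sum_{\mathcal G_1}\Delta_i\le x$, so~\eqref{eq:opt} is at most $t_E+x=t$.
\end{IEEEproof}

The example has a positive tolerance limit. It says nothing against the use of the same cap for a single system-wide switch in~\cite{Eas13}.

\subsection{Upper Bound on the Interval Length}

Fix a scenario and a task $\tau_i\in\CC_j$. If $\tau_i$ is an $LC$ task, its releases lie in $[0,t_{Ij})$, so $w_i\le(t_{Ij}/T_i+1)C_i^L$. If it is an $HC$ task, its releases lie in $[0,t)$. By~\eqref{eq:high}, those of its high jobs lie in $[t_{Ij}-D_i^L,\,t-D_i]$, which has length at most $t-t_{Ij}$. Hence
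\[
w_i\le\Big(\frac{t}{T_i}+1\Big)C_i^L+\Big(\frac{t-t_{Ij}}{T_i}+1\Big)(C_i^H-C_i^L).
\]
Adding over all tasks gives
\begin{align*}
\sum_i w_i&\le\sum_j\big(t_{Ij}U_j^L+(t-t_{Ij})U_j^H\big)+\sum_iC_i^H\\
&\le Ut+\sum_iC_i^H .
\end{align*}
If $U<1$ and $\sum_i w_i>t$, it follows that $t<t_*$. Finally, $t_*\le t_{MAX}$, because $C_i^H\le(2T_i-D_i)C_i^H/T_i$ for $HC$ tasks and $C_i^H=C_i^L$ for $LC$ tasks.

\end{document}
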